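\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{parisi}{The Parisi formula}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\s}{\sigma}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sgn}{\operatorname{sign}}

\begin{document}
\title{The degenerate ground states of random K-sat\\ in the limit of many clauses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the exactly optimal assignments of random $K$-sat, $K\ge3$, with a Poisson number of clauses of mean $\alpha N$, when first $N$ and then $\alpha$ go to infinity. We prove that the probability of having two optimal assignments with overlap at most $q$, multiplied by $\sqrt\alpha$, converges in $L^1(dq)$ to $2^{K-1}\gamma_*(q)$. Here $\gamma_*$ is the zero temperature Parisi order parameter of the limiting spin glass of Leuzzi and Parisi. The same function gives the law of the backbone. The formula is not perturbed, and no average over $N$ or $\alpha$ is taken.
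\end{abstract}

\section{Introduction}

Random $K$-satisfiability ($K$-sat) has long been the main test of the replica theory of optimization. Two predictions of this theory are now theorems: the location of the satisfiability threshold \cite{DSS,AV} and the M\'ezard--Parisi formula for the ground state energy \cite{PanMP,PanT}. Both concern the value of the optimum. The theory also has a functional order parameter, which should describe how the best assignments lie relative to each other. We show that, in the limit of many clauses per variable, this function is the rescaled distribution of an elementary quantity attached to the formula.

The variables are $\s_i=\pm1$, $i=1,\dots,N$. A random $p$-clause $c$ consists of $p$ independent uniform indices $i_j$ and $p$ independent fair signs $\epsilon_j$. Its $j$-th literal is true when $\epsilon_j\s_{i_j}=1$. The formula $\Phi$ consists of a Poisson number, of mean $\alpha N$, of independent $K$-clauses. We write
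\begin{equation}
c(\s)=\prod_{j=1}^p\frac{1-\epsilon_j\s_{i_j}}2,\qquad H(\s)=\sum_{a\in\Phi}a(\s),\qquad \cE(\Phi)=\min_\s H(\s).
\end{equation}
A \emph{ground state} is an exact minimizer of $H$. The overlap of two assignments is $R(\s,\s')=N^{-1}\sum_i\s_i\s_i'$. We study two random quantities:
\begin{align*}
Q&=\text{the smallest overlap between two ground states},\\
b&=\text{the fraction of the variables that have the same value in all ground states}.
\end{align*}
The variables counted by $b$ form the \emph{backbone} \cite{MZ,nature}.

Leuzzi and Parisi \cite{LP} argued, for $K=3$, that the model becomes a Gaussian spin glass when $\alpha\to\infty$. For general $K$ its covariance is given by
\[
\xi(q)=(1+q)^K-1 .
\]
Let $\cU$ be the set of nondecreasing, right continuous, integrable functions $\gamma:[0,1)\to[0,\infty)$. Let $h$ be a centered Gaussian variable of variance $\xi'(0)=K$. The zero temperature Parisi functional is
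\begin{equation}\label{P}
\cP(\gamma)=\E\,\Psi_\gamma(0,h)-\frac12\int_0^1q\,\xi''(q)\gamma(q)\,dq,
\end{equation}
where
\[
\partial_q\Psi_\gamma=-\frac{\xi''(q)}2\left(\partial_x^2\Psi_\gamma+\gamma(q)(\partial_x\Psi_\gamma)^2\right),\qquad\Psi_\gamma(1,x)=|x| .
\]
It has a unique minimizer $\gamma_*$, which we extend by zero to $[-1,0)$. We put $P_*=\cP(\gamma_*)$. Panchenko \cite{Pan18} proved the Leuzzi--Parisi formula for the energy,
\begin{equation}\label{energy}
\lim_{N\to\infty}\frac{\E\,\cE(\Phi)}N=2^{-K}\left(\alpha-\sqrt\alpha\,P_*+o(\sqrt\alpha)\right).
\end{equation}
Our main result identifies the minimizer itself.

\begin{theorem}\label{T1}
For every $K\ge3$,
\[
\lim_{\alpha\to\infty}\limsup_{N\to\infty}\int_{-1}^1\left|\sqrt\alpha\;\PP(Q\le q)-2^{K-1}\gamma_*(q)\right|dq=0 .
\]
The same statement holds with $2b-1$ in place of $Q$.
\end{theorem}

By monotonicity, the convergence also holds pointwise at every continuity point of $\gamma_*$.

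The two quantities have the same asymptotic law for a geometric reason. Call two variables outside the backbone \emph{linked} if $\s_i\s_j$ has the same value in all ground states. This is an equivalence relation. Let $t=1-b$, and let $t_1N$ be the size of the largest class, with $t_1=0$ if $t=0$. If $t>0$, the two possible values of this class divide the ground states into two groups. Members of the same group differ in at most $(t-t_1)N$ variables. Members of different groups differ in at least $t_1N$ variables.

\begin{theorem}\label{T2}
For every $K\ge3$, $\ \lim_{\alpha\to\infty}\limsup_{N\to\infty}\sqrt\alpha\,\E(t-t_1)=0$.
\end{theorem}

Thus, up to events of probability $o(\alpha^{-1/2})$, a formula with distant ground states has exactly two narrow clusters of them.

These results are of interest for three reasons. All limits in the list are taken in the order of Theorem \ref{T1}.
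\begin{itemize}
\item They turn the replica symmetry breaking solutions computed in \cite{LP,CLP} into predictions for the probability of a combinatorial event. We shall also see that $P_*=\int_0^1\gamma_*\xi'\,dq$, and hence $\sqrt\alpha\,\E(1-b^K)\to P_*/2$. For $K=3$, the numerical value $P_*/8\approx0.3334$ of \cite{LP} makes this limit about $1.33$.

\item The replica symmetric theory \cite{MZ} treats $b$ as a deterministic number. Theorem \ref{T1} gives
\[
\sqrt\alpha\,\E(1-b)\to2^{K-2}\!\int_0^1\!\gamma_*\,dq,\qquad
\sqrt\alpha\operatorname{Var}b\to2^{K-2}\!\int_0^1\!(1-q)\gamma_*\,dq,
\]
and both limits are positive. Since $\gamma_*$ is integrable, it also gives $\sqrt\alpha\,(1-b)\to0$ in probability. To leading order, the mean of $1-b$ comes entirely from rare formulae.

\item They concern the unperturbed model. The usual identification of the Parisi measure with an overlap distribution needs a perturbation, or interactions of infinitely many orders \cite{PanBook}. Aronow and Lopatto \cite{AL} recently removed this requirement for Gaussian models with even interactions at positive temperature. Our model is diluted, has odd interactions and is at zero temperature. The event that we study, an exact tie, is destroyed by an arbitrarily small generic perturbation. We know of no earlier determination of its probability.
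\end{itemize}

The main observation is that a random $K$-sat formula contains its own perturbation. Short chains of clauses, joined by variables of degree two, act as clauses of any length $p=K+j(K-2)$. Their density is exponentially small in $\alpha$, but it is positive, so one more chain cannot be detected. It follows that the mean cost of a $p$-clause, which is $2^{-p}\E b^p$, is unchanged by bounded perturbations of the system. We use this freedom to heat a bounded number of variables and to impose the Ghirlanda--Guerra identities on them. We then identify the overlap distribution of the heated system from two macroscopic observables.

The link between overlaps and the response to $p$-spin perturbations goes back to the work on stochastic stability \cite{AiC,FMPP}. Our cavity computation is related to the scheme of \cite{ASS}. The strategy of fixing one-site statistics by a macroscopic comparison, and transferring them to a cavity spin, is also used in \cite{AL}.

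\paragraph{Notation.} Throughout, $K\ge3$, $\alpha$ is large, and
\[
\Lambda=\frac{K\alpha}2,\qquad T=\frac1\beta=\alpha^{1/8},\qquad \mu=2^{-K}\beta\sqrt\alpha,\qquad\varepsilon=\alpha^{-1/10}.
\]
There is an auxiliary integer $L$. We send $N$, then $L$, then $\alpha$ to infinity. An error is $o_N(1)$ if it vanishes in the first limit, and $o_L(1)$ if it vanishes after the first two. Unless another small parameter is indicated, $o(\cdot)$ and $O(\cdot)$ refer to all three limits. Constants $C$ do not depend on $N$, $L$ or $\alpha$. We often use the Mecke formula
\[
\E\sum_{a\in\Phi}f(a,\Phi)=\alpha N\,\E f(a,\Phi+a),
\]
where on the right $a$ is an independent $K$-clause.

\section{The Parisi Functional}

We use the following result of Auffinger and Chen \cite{AC17}. Convexity and uniqueness come from \cite{AC15,CHL}; see \cite{Sellke} for the formulation with random fields.

\begin{parisi}
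Let $\tilde\xi(q)=\sum_{p=2}^Kc_pq^p$, with $c_p\ge0$ and $c_2>0$. Let $\mathcal G$ be a centered Gaussian field on $\{\pm1\}^N$ with covariance $N\tilde\xi(R)$. Let $\tilde h_i$ be independent copies of a square integrable variable $\tilde h$, independent of $\mathcal G$. Then $N^{-1}\E\max_\s(\mathcal G(\s)+\sum_i\tilde h_i\s_i)$ converges to the minimum over $\cU$ of the functional \eqref{P}, written with $\tilde\xi$ and $\tilde h$. This functional is convex and has a unique minimizer.
\end{parisi}

A linear term $c_1q$ in the covariance is equivalent to Gaussian fields of variance $c_1$. From now on we allow such a term in $\tilde\xi$, and we call $P(\tilde\xi)$ the corresponding limit. Thus $P(\xi)=P_*$.

It is convenient to use $s=\xi'(q)$ as time. For a nondecreasing integrable $g\ge0$ on $[0,S)$, put $D_S(g)=v(0,0)$, where
\begin{equation}\label{v}
\partial_sv+\tfrac12\partial_x^2v+\tfrac12g(s)\left((\partial_xv)^2-1\right)=0,\qquad v(S,x)=|x| .
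\end{equation}
We use the following standard consequences of the maximum principle. They are proved for step functions $g$ and extended by continuity. The solution is even, convex and $1$-Lipschitz in $x$. It is monotone in the final condition, and a constant added to that condition is added to the solution. Moreover, with $\zeta$ a standard Gaussian variable,
\begin{equation}\label{vb}
|x|\le v(s,x)\le\E\big|x+\sqrt{S-s}\,\zeta\big|,\qquad|D_S(g)-D_S(\tilde g)|\le\tfrac12\|g-\tilde g\|_{L^1}.
\end{equation}

Let $\tilde S=\tilde\xi'(1)$. Let $\tilde q(s)$ be the inverse function of $\tilde\xi'$, extended by zero to $s<\tilde\xi'(0)$. Then, for every $g$ as above,
\begin{equation}\label{trial}
P(\tilde\xi)\le D_{\tilde S}(g)+\frac12\int_0^{\tilde S}g(s)\,(1-\tilde q(s))\,ds .
\end{equation}
Indeed, if $g$ vanishes on $[0,\tilde\xi'(0))$, the right side is the Parisi functional of $g\circ\tilde\xi'$. Otherwise, by \eqref{vb}, setting $g$ to zero on that interval does not increase the right side.

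For our model we write $S=\xi'(1)$, and $q(s)$ for the inverse function. To $\gamma\in\cU$ we associate the function $g$ that vanishes on $[0,K)$ and satisfies $g\circ\xi'=\gamma$. We put $D(\gamma)=D_S(g)$, and we call $g_*$ the function associated with $\gamma_*$. Then
\begin{equation}\label{split}
\cP(\gamma)=D(\gamma)+\tfrac12J(\gamma),\qquad J(\gamma)=\int_0^1(1-q)\xi''(q)\gamma(q)\,dq .
\end{equation}
The two terms will be measured by two different observables.

\begin{lemma}\label{Lfun}
\textup{(a)} $D$ is convex. If $\gamma_n\to\gamma$ almost everywhere, all in $\cU$, then $D(\gamma_n)\to D(\gamma)$.

\textup{(b)} Let $\xi_\lambda$ be covariance polynomials of degree at most $K$ such that $\xi_\lambda'=\xi'+2\lambda(1-q)\xi''+O(\lambda^2)$. Then $P(\xi_\lambda)\le P_*+\lambda J(\gamma_*)+o(|\lambda|)$ as $\lambda\to0$.

\textup{(c)} $P_*\le\int_0^1\gamma_*\xi'\,dq$.
\end{lemma}

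\begin{proof}
(a) Convexity follows from \eqref{split}. For $s_1<S$, replacing $v(s_1,x)$ by $|x|$ changes $v(0,0)$ by at most $\sqrt{S-s_1}$. After this replacement the value depends only on $g$ restricted to $[0,s_1]$. On that interval the monotone functions $g_n$ converge in $L^1$. Now let $s_1\to S$.

(b) Multiply $\xi_\lambda$ by a factor $1+O(\lambda^2)$ so that $\xi_\lambda'(1)=S$. This changes $P(\xi_\lambda)$ by $O(\lambda^2)$. By \eqref{trial} with $g=g_*$,
\[
P(\xi_\lambda)-P_*\le\frac12\int_K^Sg_*(s)\,(q(s)-q_\lambda(s))\,ds .
\]
The ratio $(q-q_\lambda)/\lambda$ is bounded, and it tends to $2(1-q(s))$ for $s>K$. Dominated convergence gives the claim.

(c) Let $\eta\downarrow0$ and $M=\eta^{-2/3}$. Apply \eqref{trial} to $(1+\eta)\xi$, with $g=\min(g_*,M)$ on $[0,S)$ and $g=M$ on $[S,(1+\eta)S)$. The integral term is at most
\[
\frac12\int_K^Sg_*(s)\Big(1-q\Big(\frac s{1+\eta}\Big)\Big)ds+CM\eta^2
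=\frac12J(\gamma_*)+\frac\eta2\int_0^1\gamma_*\xi'\,dq+o(\eta).
\]
Let $\tilde v$ and $v$ be the solutions of \eqref{v} for $g$ and $g_*$, with their respective final times. Let $s_1\in[K,S]$ be the first time at which $g=M$. When $g=M$, the function $M^{-1}\log(2\cosh Mx)$ is a stationary solution. Hence
\[
\tilde v(s_1,x)-v(s_1,x)\le B(x):=M^{-1}\log\big(1+e^{-2M|x|}\big).
\]
On $[0,s_1]$ the difference $\tilde v-v$ solves the backward heat equation with drift $\frac12g_*\,\partial_x(\tilde v+v)$. This drift has the sign of $x$. The function $\E B(x+\sqrt{s_1-s}\,\zeta)$ decreases with $|x|$, so it is a supersolution. Therefore
\[
\tilde v(0,0)-v(0,0)\le\E B(\sqrt{s_1}\,\zeta)\le CM^{-2}=o(\eta).
\]
We have shown that $\sqrt{1+\eta}\,P_*\le P_*+\frac\eta2\int_0^1\gamma_*\xi'\,dq+o(\eta)$, which proves (c).
\end{proof}

\section{The Assignments of Low Energy}

\subsection{Two macroscopic observables}

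Let $\chi_a(\s)$ be the indicator that the $K$-clause $a$ has at least two true literals. Its mean is $\bar\chi=1-(K+1)2^{-K}$. Given that $\s$ violates $a$, the number of literals true under $\s'$ is binomial with parameters $K$ and $(1-R)/2$. A short computation gives, for a random $p$-clause $c$ and a random $K$-clause $a$,
\begin{equation}\label{kernels}
\E\,c(\s)c(\s')=\Big(\frac{1+R}4\Big)^p,\qquad
\E\,a(\s)\chi_a(\s')=4^{-K}\int_R^1(1-q)\xi''(q)\,dq .
\end{equation}
Let $d_i$ be the sum of the signs with which variable $i$ occurs in $\Phi$.

\begin{lemma}\label{Lmacro}
Let $\s$ be a random assignment, defined jointly with $\Phi$, such that $N^{-1}\E[H(\s)-\cE(\Phi)]=o_N(1)$. Let $\varphi$ be smooth with compact support. Then
\begin{align}
2^K\sqrt\alpha\,\Big(\frac1{\alpha N}\E\sum_{a\in\Phi}\chi_a(\s)-\bar\chi\Big)&=J(\gamma_*)+o(1),\label{M1}\\
\frac1N\E\sum_i\varphi(d_i/\sqrt\alpha)\,\s_i&=\E\,\varphi(h)\,\partial_x\Psi_{\gamma_*}(0,h)+o(1).\label{M2}
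\end{align}
The same holds if the clause density is $\alpha+o_N(1)$.
\end{lemma}

\begin{proof}
We use the interpolation of Guerra and Toninelli \cite{GT}, as in \cite{DMS,Pan18}. For $|\lambda|,|\lambda'|\le1$, put $f_a=a-\lambda\chi_a$ and
\[
H'(\s)=\sum_{a\in\Phi}f_a(\s)-\lambda'2^{-K}\sqrt\alpha\sum_i\varphi(d_i/\sqrt\alpha)\s_i .
\]
Let $T_0=\alpha^{1/3}$. The quantity $\mathcal F=T_0\log\sum_\s e^{-H'(\s)/T_0}$ is within $NT_0\log2$ of $\max(-H')$. It is a smooth function of the vector
\[
\mathbf v=\Big(\big(\textstyle\sum_af_a(\s)\big)_\s,\ (d_i)_i\Big)=\sum_{a\in\Phi}\mathbf v_a .
\]
Each $\mathbf v_a$ has bounded entries, and at most $K$ entries of its second part are nonzero. The third derivative of $\mathcal F$ in the direction $\mathbf v_a$ is therefore everywhere at most
\[
C\big(T_0^{-2}+T_0^{-1}\alpha^{-1/2}+\alpha^{-1}\big)\le C\alpha^{-2/3}.
\]

Replace $\mathbf v$ by the sum of a Poisson number, of mean $(1-\theta)\alpha N$, of terms $\mathbf v_a$, plus an independent Gaussian vector with mean $\theta\alpha N\,\E\mathbf v_a$ and covariance $\theta\alpha N\,\E[\mathbf v_a\otimes\mathbf v_a]$. The derivative of $\E\mathcal F$ in $\theta$ is $-\alpha N$ times the expected remainder of the second order Taylor expansion in the direction $\mathbf v_a$. So passing from $\theta=0$ to $\theta=1$ changes $\E\max(-H')$ by at most $CN\alpha^{1/3}$.

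To identify the Gaussian model, expand $f_a$ in products of the $K$ quantities $\epsilon_j\s_{i_j}$. Different products are uncorrelated, and a product of $p$ factors has covariance $R^p$. The empty product only gives a term independent of $\s$.

Take first $\lambda'=0$. The covariance of $f_a$ is $4^{-K}\xi_\lambda(R)$, and by \eqref{kernels} $\xi_\lambda$ satisfies the hypothesis of Lemma \ref{Lfun}(b). For small $\lambda$,
\[
N^{-1}\E\max(-H')=-\alpha(2^{-K}-\lambda\bar\chi)+2^{-K}\sqrt\alpha\,P(\xi_\lambda)+O(\alpha^{1/3}).
\]
We evaluate $-H'$ at the given $\s$ and use \eqref{energy}. This shows that $\lambda$ times the left side of \eqref{M1} is at most $P(\xi_\lambda)-P_*+o(1)$. Letting $\lambda\to0$ from both sides, after the other limits, proves \eqref{M1}.

Take now $\lambda=0$. The linear part of $-H$ is $2^{-K}\sum_id_i\s_i$. In the Gaussian model the $h_i=d_i/\sqrt\alpha$ are independent copies of $h$, independent of the terms of higher order. The effect of $\lambda'$ is to replace $h_i$ by $h_i+\lambda'\varphi(h_i)$. Using $\gamma_*$ as a trial function in the Parisi formula, we find that $\lambda'$ times the left side of \eqref{M2} is at most
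\[
\E\Psi_{\gamma_*}(0,h+\lambda'\varphi(h))-\E\Psi_{\gamma_*}(0,h)+o(1).
\]
We conclude in the same way.
\end{proof}

\subsection{Small gaps}

The \emph{gap} $\Delta_i$ of a Hamiltonian is its minimum under $\s_i=-1$ minus its minimum under $\s_i=1$.

\begin{lemma}\label{Lgap}
\textup{(a)} Let $\Xi$ be a random integer valued function of $\s_2,\dots,\s_N$, independent of $\Phi$. Let $w(\Phi)\in[0,1]$ change by at most $\delta$ when a clause is added. For every integer $k\ge1$, the gap $\Delta_1$ of $H+\Xi$ satisfies
\[
\E\big[w\,\one\{|\Delta_1|\le2k\}\big]\le\frac{Ck\log^2\alpha}{\sqrt\alpha}\,\E w+C_\alpha\delta+o_N(1),
\]
where $C_\alpha$ depends only on $K$ and $\alpha$.

\textup{(b)} The probability that $(\s_1,\s_2)$ takes at least three values on the ground states of $\Phi$ is at most $C\alpha^{-1}\log^4\alpha+o_N(1)$.
\end{lemma}

\begin{proof}
(a) Let $\Phi'$ consist of the clauses that avoid variable $1$, and let $H'$ be its Hamiltonian. Replacing $w(\Phi)$ by $w(\Phi')$ costs $C_\alpha\delta$. Up to an error $o_N(1)$ in total variation, each value of $\s_1$ leaves an independent Poisson family, of mean $\Lambda$, of $(K-1)$-clauses on the other variables. Write the family for $\s_1=1$ as $c_1,\dots,c_m$, where $(c_j)$ is an infinite independent sequence and $m$ is Poisson. Then $\Delta_1=e_--f(m)$, where $e_-$ does not depend on $m$, and
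\[
f(j)=\min(H'+\Xi+c_1+\dots+c_j)
\]
is nondecreasing and integer valued.

Put $n=\lceil\log^2\alpha\rceil$, and call $j$ \emph{slow} if $f(j+n)=f(j)$. Each level set of $f$ contains at most $n$ points that are not slow. Also $\max_j\PP(m=j)\le C/\sqrt\alpha$. Hence, given everything except $m$, the probability that $|\Delta_1|\le2k$ and $m$ is not slow is at most $Ckn/\sqrt\alpha$.

It remains to treat slow $m$. Lengthen $c_{m+1},\dots,c_{m+n}$ to $K$-clauses $a_1,\dots,a_n$ by adding independent literals on the variables $2,\dots,N$. Put $\Phi''=\Phi'+a_1+\dots+a_n$. If $m$ is slow, adding the $a_l$ does not raise the minimum $f(m)$. In that case every minimizer of the enlarged Hamiltonian satisfies all the $a_l$.

Condition on the multiset $\Phi''$, on $\Xi$ and on $c_1,\dots,c_m$, and fix one such minimizer. The $a_l$ are a uniform sample without replacement from $\Phi''$. By a Chernoff bound and a union bound, for large $\alpha$ every assignment violates at least a fraction $2^{-K-1}$ of $\Phi''$, with probability $1-o_N(1)$. On this event, the conditional probability that $m$ is slow is at most
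\[
(1-2^{-K-1})^n\le1/\alpha .
\]
Since $|w(\Phi'')-w(\Phi')|\le n\delta$, this proves (a).

(b) Let $e_{++},e_{+-},e_{-+},e_{--}$ be the minima at fixed $(\s_1,\s_2)$. By symmetry it suffices to bound $\PP(e_{--}=e_{+-}=e_{++})$. We may assume that no clause has two occurrences of the variables $1,2$. Let $m$ and $m'$ count the short clauses left by $\s_1=1$ and by $\s_2=1$. Then $e_{--}$ depends on neither count, $e_{+-}=f(m)$, and $e_{++}=f_m(m')$, with functions of the type used above. The argument just given shows that $m$ is slow for $f$, or $m'$ for $f_m$, with probability at most $2/\alpha+o_N(1)$. Otherwise there are at most $n$ admissible values of $m$, and for each of them at most $n$ admissible values of $m'$. This has probability at most $Cn^2/\alpha$.
\end{proof}

\subsection{Reading the overlap from few variables}

Let $R_L$ be the overlap computed on the first $L$ variables, and let
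\[
\cW=\{\s:\ H(\s)\le\cE(\Phi)+2TL\}.
\]

\begin{lemma}\label{Lsample}
For large $\alpha$, with probability $1-o_L(1)$, all $\s,\s'\in\cW$ satisfy $|R_L(\s,\s')-R(\s,\s')|\le\varepsilon$.
\end{lemma}

It is important that the exceptional probability vanishes at fixed $\alpha$, because we shall apply the lemma to rare events.

\begin{proof}
By symmetry we may replace the first $L$ indices by independent uniform indices $i_1,\dots,i_L$. Let $\tau_l$ be independent fair signs, let $k=\lceil\alpha^{1/4}\rceil$, and put
\[
\Theta(\Phi)=\frac1{kL}\,\E\Big[\cE(\Phi)-\min_\s\Big(H(\s)-k\sum_{l\le L}\tau_l\s_{i_l}\Big)\,\Big|\,\Phi\Big].
\]
Add the $L$ fields one at a time. If $\Delta$ is the current gap at $i_l$, the gain averaged over $\tau_l$ is
\[
(k-|\Delta|/2)_+\le k\,\one\{|\Delta|\le2k\}.
\]
In particular $\Theta\in[0,1]$. Adding a clause changes $\Theta$ by at most $1/(kL)$.

Let $\varepsilon_0=Ck\alpha^{-1/2}\log^2\alpha$ be the coefficient in Lemma \ref{Lgap}(a), and put $w=(\Theta-\varepsilon_0)_+$. This weight is invariant under permutations of the variables. So the lemma applies at each $i_l$, with $\Xi$ the sum of the earlier fields. It gives $\E[w\Theta]\le\varepsilon_0\E w+o_L(1)$, that is, $\E w^2=o_L(1)$. Thus $\Theta\le2\varepsilon_0$ with probability $1-o_L(1)$.

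By the definition of $\cW$,
\[
\rho:=\frac1L\,\E\Big[\max_{\s\in\cW}\sum_l\tau_l\s_{i_l}\,\Big|\,\Phi\Big]\le\Theta+\frac{2T}k .
\]
Note that $\s_i\s_i'=|\s_i+\s_i'|-1$. Symmetrization and the contraction principle \cite{BLM} then bound the conditional mean of each of the two quantities $\max_{\cW\times\cW}\pm(R_L-R)$ by $4\rho$. Changing one index changes them by at most $2/L$, so their conditional variances are at most $C/L$. Finally $8\varepsilon_0+8T/k<\varepsilon/2$ for large $\alpha$.
\end{proof}

\section{The Partially Heated System}

We now put the first $L$ variables at temperature $T$ and keep the others at zero temperature. Let $X$ be a Poisson family, of mean $\Lambda$, of random $(K-1)$-clauses, and write $X(\s)$ for their total cost. Let $V$ be a random function on $\{\pm1\}^L$ whose law does not depend on $N$. We assume that $L^{-1}\E\max|V|=o_L(1)$, and that $\Phi$, $X$, $V$ are independent.

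We rank the assignments by the value of $H+X$, breaking ties lexicographically. For $x\in\{\pm1\}^L$, let $\s(x)$ be the best assignment that extends $x$, and let $G(x)$ be its value of $H+X$. Put
\[
F(X,V)=-T\log\sum_xe^{-\beta(G(x)+V(x))},
\]
and let $\la\cdot\ra$ be the corresponding Gibbs average over independent replicas $x,x'$. The order parameter of this system is
\[
\bar\gamma(q)=\mu\,\E\big\la\one\{R(\s(x),\s(x'))\le q\}\big\ra,\qquad-1\le q<1 .
\]

For $i>L$, let $\s^i(x)$ be the best extension of $x$ that differs from $\s(x)$ at $i$. Call $i$ \emph{soft} if $\s^i(x)$ would rank ahead of $\s(x)$ after the energy of the latter is raised by one. Let $u(x)N$ be the number of soft variables.

Suppose that a $p$-clause $c$ is added. The best extension of $x$ changes exactly when $\s(x)$ violates $c$ and $c$ contains a soft variable. In that case it becomes $\s^i(x)$, for a soft variable $i$ of $c$. Put $A(x)=c(\s(x))$. Let $B(x)\in\{0,1\}$ be the increase of $G(x)$, and let $A'(x)$ indicate that the new best extension violates $c$. Averaging over a random $c$,
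\begin{equation}\label{AB}
A'\le B\le A,\qquad\E_cA=2^{-p},\qquad\E_cA'=2^{-p}(1-u)^p .
\end{equation}

The entropy of $x$ is at most $L\log2$, so $\E\la H(\s(x))-\cE(\Phi)\ra$ is bounded uniformly in $N$. Moreover, the $x$ for which $G+V$ exceeds its minimum by $TL$ have total weight at most $(2/e)^L$. Therefore
\begin{equation}\label{window}
\E\big\la\one\{\s(x)\in\cW,\text{ and }\s^i(x)\in\cW\text{ for all soft }i\}\big\ra=1-o_L(1).
\end{equation}

\subsection{Two sum rules}

\begin{lemma}\label{Lsum}
We have
\begin{align}
\int_{-1}^1\bar\gamma\,\xi'\,dq+\sqrt\alpha\,\E\la u\ra&\le P_*+o(1),\label{S1}\\
\int_{-1}^1\bar\gamma\,(1-q)\,\xi''\,dq&=J(\gamma_*)+o(1).\label{S2}
\end{align}
\end{lemma}

Since $\xi(1)-\xi(R)\ge2^{K-1}(1-R)$, the first inequality also gives $\int_{-1}^1\bar\gamma\,dq=O(1)$.

\begin{proof}
We use the notation \eqref{AB} for an independent $K$-clause $a$, and put $\beta'=1-e^{-\beta}$. By the Mecke formula,
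\[
\frac{\E\,\cE(\Phi)}{\alpha N}\le\frac{\E\la H(\s(x))\ra}{\alpha N}
=\E\frac{\la A'e^{-\beta B}\ra}{\la e^{-\beta B}\ra}
\le\E\frac{e^{-\beta}\la A'\ra}{1-\beta'\la A\ra}.
\]
The last fraction is at most
\[
\la A\ra-\beta'\la A\ra(1-\la A\ra)-e^{-\beta}\la A-A'\ra .
\]
By \eqref{kernels} and \eqref{AB}, the mean of this expression is at most
\[
2^{-K}-\beta'4^{-K}\,\E\la\xi(1)-\xi(R)\ra-e^{-\beta}2^{-K}\,\E\la u\ra .
\]
We insert \eqref{energy} and multiply by $2^K\sqrt\alpha$. Since $\beta\to0$, this gives \eqref{S1}.

For \eqref{S2}, let $\chi(x)=\chi_a(\s(x))$, and let $\chi'(x)$ be the value of $\chi_a$ on the new best extension. The Mecke formula gives
\begin{equation}\label{meck}
\frac1{\alpha N}\E\Big\la\sum_{a\in\Phi}\chi_a(\s(x))\Big\ra=\E\frac{\la\chi'e^{-\beta B}\ra}{\la e^{-\beta B}\ra}.
\end{equation}
If $\chi'\ne\chi$, then one position of $a$ holds a soft variable $i$, and another holds a variable at which $\s^i(x)$ and $\s(x)$ differ. These two assignments have $R_L=1$. By \eqref{window} and Lemma \ref{Lsample}, outside an event of probability $o_L(1)$ they differ in at most $\varepsilon N$ variables, for every soft $i$. So replacing $\chi'$ by $\chi$ costs at most $C\varepsilon\,\E\la u\ra+o_L(1)$. Replacing $B$ by $A$ costs at most $C\beta\,\E\la u\ra$. By \eqref{S1}, both errors are $o(\alpha^{-1/2})$.

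Since $\chi A=0$, the right side of \eqref{meck} becomes
\[
\E\frac{\la\chi\ra}{1-\beta'\la A\ra}=\bar\chi+\beta(1+O(\beta))\,\E\la\chi\ra\la A\ra .
\]
By \eqref{kernels}, $2^K\sqrt\alpha\,\beta\,\E\la\chi\ra\la A\ra$ is the left side of \eqref{S2}. We conclude by \eqref{M1}.
\end{proof}

\subsection{The cost of a long clause}

The next lemma connects the heated system with the exact ground states of $\Phi$.

\begin{lemma}\label{Llong}
Fix $j\ge0$ and let $p=K+j(K-2)$. Then
\[
\sqrt\alpha\,\E(1-b^p)=2^{K-1}\int_{-1}^1\bar\gamma(q)\,\frac{d}{dq}\Big(\frac{1+q}2\Big)^pdq+O\big(\sqrt\alpha\,\E\la u\ra\big)+o(1).
\]
\end{lemma}

\begin{proof}
For a formula $\Phi$ with clauses of any lengths, let $\Gamma(\Phi)$ be the mean of $F(X,V)-\cE(\Phi)$ over $X$, $V$ and a uniform relabeling of the variables. We have
\[
|\Gamma|\le\Lambda+\E\max|V|+TL\log2,
\]
a bound that does not depend on $N$. We claim that, for an independent $p$-clause $c$,
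\begin{equation}\label{stab}
\E\,\Gamma(\Phi+c)=\E\,\Gamma(\Phi)+o_N(1).
\end{equation}

A \emph{chain} is a sequence $(a_0,\dots,a_j)$ of distinct clauses of the formula with two properties. The first literal of $a_l$ is the negation of the last literal of $a_{l-1}$, for $1\le l\le j$. The $j$ variables involved, called the joints, have no other occurrence in the formula. The remaining $(j+1)K-2j=p$ literals form a clause $c$.

The minimum over the joints of the cost of the chain is $c(\s)$. Indeed, the joints can satisfy any $j$ of the $j+1$ clauses, but not all of them. Hence replacing a chain by $c$ changes $\Gamma$ only by $o_N(1)$, uniformly in the formula. The error comes from the event that a joint is heated or occurs in $X$.

Let $\cC(\Phi)$ be the number of chains, and $N_0(\Phi)$ the number of variables that occur in no clause. We apply the Mecke formula $j+1$ times. Each joint requires a coincidence of probability $1/(2N)$, at a variable absent from $\Phi$. So
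\[
\E\Big[\frac{\cC(\Phi)}N\,\Gamma(\Phi)\Big]=\frac{\alpha^{j+1}}{2^j}\,\E\Big[\Big(\frac{N_0(\Phi)}N\Big)^j\Gamma(\Phi+c)\Big]+o_N(1).
\]
The same identity holds with $1$ in place of $\Gamma$. A chain is determined by one of its clauses or joints, together with its position. Thus adding a clause changes $\cC$ and $N_0$ by bounded amounts. By the Poincar\'e inequality for Poisson processes, their variances are at most a constant times $\alpha N$. It follows that $N_0/N\to e^{-K\alpha}$ and $\cC/N\to\alpha^{j+1}2^{-j}e^{-jK\alpha}$ in $L^2$. Dividing by this positive constant proves \eqref{stab}.

The clause $c$ raises $\cE$ by one exactly when each of its literals is false in all ground states. Given $\Phi$, this has probability $(b/2)^p$. So \eqref{stab} says that
\[
2^{-p}\,\E b^p=-T\,\E\log\la e^{-\beta B}\ra+o_N(1).
\]
Since $B\le A$, and both take values in $\{0,1\}$,
\begin{equation}\label{resp}
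-T\log\la e^{-\beta B}\ra=\la A\ra-\frac\beta2(1+O(\beta))\la A\ra(1-\la A\ra)+O(\la A-B\ra).
\end{equation}
Averaging with \eqref{kernels} and \eqref{AB}, we obtain
\[
\E(1-b^p)=\frac\beta2(1+O(\beta))\,\E\Big\la1-\Big(\frac{1+R}2\Big)^p\Big\ra+O(\E\la u\ra)+o_N(1).
\]
Now multiply by $\sqrt\alpha$, and use $\beta\sqrt\alpha=2^K\mu$ and $\int\bar\gamma\,dq=O(1)$.
\end{proof}

\section{The Replica Symmetry Breaking}

The sum rule \eqref{S2} controls the term $J$ in \eqref{split}. We now control $D$ by adding one variable.

\subsection{The cavity spin}

Put $\kappa(q)=((1+q)/4)^{K-1}$. Let $Y$ be a centered Gaussian field on $\{\pm1\}^L$ with covariance $\Lambda\kappa(R_L)$. Separating the constant term of $\kappa$, we write $Y=2^{1-K}Z+Y^\circ$, where $Z$ is a Gaussian variable of variance $\Lambda$, independent of $Y^\circ$. At fixed $\alpha$, $\E\max|Y|$ is at most of order $\sqrt L$.

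\begin{lemma}\label{Lcav}
Let $U$ be any potential satisfying the assumptions made on $V$, independent of $Y$. Consider the heated system with $V=U+Y/\sqrt2$. Let $z$ be an independent centered Gaussian field with covariance $\xi'(R_L)$. Then
\[
\frac1\mu\,\E\log\frac{\la2\cosh\mu z\ra}{\la e^{\mu z}\ra}=D(\gamma_*)+o(1).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: interpolation.} For $\theta\in[0,1]$ we define two heated systems, labeled by $\pm$, that share $\Phi$ and $U$. Put
\[
X_\pm=X_0+X'_\pm,\qquad(Y_\pm,Z_\pm)=\sqrt{1-\theta}\,(Y_0,Z_0)+\sqrt\theta\,(Y'_\pm,Z'_\pm).
\]
Here $X_0$, $X'_+$, $X'_-$ are independent Poisson families of $(K-1)$-clauses, with means $\theta\Lambda$, $(1-\theta)\Lambda$, $(1-\theta)\Lambda$. The three Gaussian pairs are independent copies of $(Y,Z)$. The law of each system taken alone does not depend on $\theta$. Define
\[
w_\pm=\big(F(X_\pm,U+Y_\pm),\ |X_\pm|+Z_\pm\big)\in\mathbb R^2,\qquad\omega_\theta=\frac{w_--w_+}{\sqrt\alpha}.
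\]

Let $\psi$ be a bounded function with three bounded derivatives, and let $\psi''$ be its Hessian at $\omega_\theta$. Let $\delta_\pm\in[0,1]\times\{1\}$ be the increments of $w_\pm$ caused by one and the same new $(K-1)$-clause $c$. The Poisson part of $\frac d{d\theta}\E\psi(\omega_\theta)$ is
\begin{multline*}
\Lambda\,\E\Big[\psi\Big(\omega_\theta+\frac{\delta_--\delta_+}{\sqrt\alpha}\Big)-\psi\Big(\omega_\theta+\frac{\delta_-}{\sqrt\alpha}\Big)-\psi\Big(\omega_\theta-\frac{\delta_+}{\sqrt\alpha}\Big)+\psi(\omega_\theta)\Big]\\
=-\frac K2\,\E\operatorname{tr}\big(\psi''\,\E_c[\delta_+\otimes\delta_-]\big)+O(\alpha^{-1/2}).
\end{multline*}
In the Gaussian part only the covariance between the two systems varies. Integration by parts gives $\frac K2\E\operatorname{tr}(\psi''\mathcal M)$, where
\[
\mathcal M=\begin{pmatrix}\la\kappa(R_L)\ra_{+-}&2^{1-K}\\2^{1-K}&1\end{pmatrix}
\]
and $\la\cdot\ra_{+-}$ takes one replica from each system.

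By \eqref{resp}, the first coordinate of $\delta_\pm$ is $\la A\ra_\pm+O(\beta+\la A-B\ra_\pm)$. By \eqref{kernels} and \eqref{AB}, $\E_c[\delta_+\otimes\delta_-]$ is therefore the matrix $\mathcal M$ with $R$ in place of $R_L$, up to an error $O(\beta+\la u\ra_++\la u\ra_-)$. The mean of this error vanishes by \eqref{S1}. By \eqref{window} and Lemma \ref{Lsample}, we may replace $R$ by $R_L$. The two parts of the derivative thus cancel up to $o(1)$, uniformly in $\theta$, and
\begin{equation}\label{lind}
\E\psi(\omega_0)=\E\psi(\omega_1)+o(1).
\end{equation}

\emph{Step 2: the end $\theta=1$.} Here $X_+=X_-$. The field $(Y_++Y_-)/2$ has the law of $Y/\sqrt2$, and it is independent of the differences. Since $\Lambda\kappa/2=4^{-K}\alpha\,\xi'$, we can write
\[
\frac{Y_--Y_+}2=2^{-K}\sqrt\alpha\,z,\qquad z=h+z^\circ,\qquad h=\frac{Z_--Z_+}{\sqrt\alpha}.
\]
The variable $h$ has variance $K$ and is independent of $z^\circ$. In terms of the system in the statement,
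\[
\omega_1=\big(2^{1-K}(h+\Omega),\ h\big),\qquad\Omega=\frac1{2\mu}\log\frac{\la e^{\mu z^\circ}\ra}{\la e^{-\mu z^\circ}\ra}.
\]
The variable $\Omega$ is independent of $h$. Given the system it is symmetric, and its gradient in $z^\circ$ is a probability vector. The Gaussian Poincar\'e inequality gives $\E\Omega^2\le\xi'(1)$. Finally, by the symmetry $z\to-z$,
\begin{equation}\label{abs}
0\le\frac1\mu\,\E\log\frac{\la2\cosh\mu z\ra}{\la e^{\mu z}\ra}-\E|h+\Omega|\le\frac{\log2}\mu .
\end{equation}

\emph{Step 3: the end $\theta=0$.} Introduce a variable $\s_0$. Append its positive literal to the clauses of $X_-$ and its negative literal to those of $X_+$, and add all these clauses to $\Phi$. Up to $o_N(1)$ in total variation, the result is a random $K$-sat formula on $N+1$ variables, of density $\alpha+o_N(1)$. We have
\[
\omega_0=(\Delta,d_0)/\sqrt\alpha,\qquad\Delta=F(X_-,U+Y_0)-F(X_+,U+Y_0).
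\]
Heat the variables $1,\dots,L$ of this formula, with potential $U+Y_0$ and no additional clauses. Sample $x$ from the Gibbs measure, and choose $\s$ uniformly among its optimal extensions. The mean excess energy of $\s$ is bounded in $N$, and the unheated variables are exchangeable. So \eqref{M2} gives
\[
\E\,\varphi(d_0/\sqrt\alpha)\,\s_0=\E\,\varphi(h)\,\partial_x\Psi_{\gamma_*}(0,h)+o(1).
\]

The $x$ that have an optimal extension with $\s_0=-1$ carry Gibbs weight at most $e^{-\beta\Delta}$. For $\s_0=1$ the bound is $e^{\beta\Delta}$. Hence $\s_0=\sgn\Delta$, except with conditional probability at most $e^{-\beta|\Delta|}$. Recall that $\beta\sqrt\alpha\to\infty$, and note that the density of $h+\Omega$ is bounded by that of $h$ at zero. We may therefore approximate the sign by smooth functions in \eqref{lind}, and we get
\begin{equation}\label{sign}
\E\,\varphi(h)\sgn(h+\Omega)=\E\,\varphi(h)\,\partial_x\Psi_{\gamma_*}(0,h)+o(1).
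\end{equation}

\emph{Step 4: conclusion.} Let $\Omega_\infty$ be any limit in law of $\Omega$, and let $v$ solve \eqref{v} for $g_*$. The functions $v(K,\cdot)$ and $\Psi_{\gamma_*}(0,\cdot)$ differ by a constant. Since $\varphi$ is arbitrary, \eqref{sign} shows that $\E|y+\Omega_\infty|$ and $v(K,y)$ have the same derivative for almost every $y$. After subtracting $y$, both tend to zero as $y\to\infty$, by the symmetry of $\Omega_\infty$ and by \eqref{vb}. So they are equal. The bound on $\E\Omega^2$ now gives
\[
\E|h+\Omega|\to\E\,v(K,h)=D(\gamma_*),
\]
and \eqref{abs} finishes the proof.
\end{proof}

\subsection{The order parameter of the heated system}

We choose $U$ so that the quantity in Lemma \ref{Lcav} is given by the Parisi equation. Let $\mathcal G_p$, $p\ge1$, be independent centered Gaussian fields on $\{\pm1\}^L$ with covariances $R_L^p$. Let $y_p$ be independent and uniform on $[1,2]$. Put
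\[
U=-TL^{1/4}\sum_{p\ge1}2^{-p}y_p\,\mathcal G_p .
\]
This potential is admissible, because $\E\max|U|\le CTL^{3/4}$.

The next statement is contained in Panchenko's proof of the Parisi formula \cite{PanBook}, which rests on his ultrametricity theorem \cite{PanU}. We recall the argument, because we need uniformity in the underlying measure.

\begin{lemma}\label{LGG}
For a nonrandom probability measure $\nu$ of full support on $\{\pm1\}^L$, let $\la\cdot\ra$ denote the measure proportional to $e^{-\beta U}\nu$. Put $\gamma_{\nu,y}(q)=\mu\,\E_{\mathcal G}\la\one\{R_L\le q\}\ra$ for $0\le q<1$. At fixed $\alpha$,
\[
\limsup_{L\to\infty}\ \sup_\nu\ \E_y\left|\frac1\mu\,\E_{\mathcal G,z}\log\frac{\la2\cosh\mu z\ra}{\la e^{\mu z}\ra}-D(\gamma_{\nu,y})\right|\le\frac{\log2}\mu .
\]
\end{lemma}

\begin{proof}
Define $D^\mu$ like $D$, with final condition $\mu^{-1}\log(2\cosh\mu x)$. Then $|D^\mu-D|\le\mu^{-1}\log2$. We show that, with $D^\mu$ in place of $D$, the limit is zero along any sequence $\nu_L$. We use three results.
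\begin{itemize}
\item Suppose that the strength of the perturbation diverges, and that the fluctuations of the log partition function are negligible with respect to its square. Then the errors in the Ghirlanda--Guerra identities vanish on average over $y$ \cite[Theorem 3.2]{PanBook}. Here the strength is $L^{1/4}$. Since $\nu_L$ is not random, the fluctuations are at most $CL^{1/4}$.
\item A limiting overlap array that satisfies these identities has nonnegative entries. It is the limit in law of the arrays of finite Ruelle cascades \cite[Sections 2.4 and 2.5]{PanBook}.
\item The averages of $\log\la2\cosh\mu z\ra$ and $\log\la e^{\mu z}\ra$ are continuous functionals of the law of the array. On a finite cascade they are given by the Parisi recursion \cite[Theorem 1.3 and Section 3.1]{PanBook}. If $\gamma/\mu$ is the distribution function of the overlap of the cascade, the second average is $\frac\mu2\int_0^1\gamma\xi''dq$, and the difference of the two is $\mu D^\mu(\gamma)$.
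\end{itemize}
The discrepancy is bounded at fixed $\mu$. If its mean did not vanish, we could choose a subsequence and values $y^L$ for which it stays away from zero, while all the errors in the identities vanish. Along a further subsequence the overlap array converges. The last two results and the $L^1$ continuity of $D^\mu$ then force the discrepancy to zero, a contradiction.
\end{proof}

\begin{lemma}\label{Lid}
For the heated system with $V=U+Y/\sqrt2$,
\[
\int_{-1}^1|\bar\gamma-\gamma_*|\,dq=o(1),\qquad\sqrt\alpha\,\E\la u\ra=o(1).
\]
Moreover $P_*=\int_0^1\gamma_*\xi'\,dq$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{LGG} conditionally on $\Phi$, $X$ and $Y$. The mean of $\gamma_{\nu,y}$ is
\[
\gamma_L(q)=\mu\,\E\la\one\{R_L\le q\}\ra .
\]
Lemma \ref{Lcav} and the convexity of $D$ give
\begin{equation}\label{Dle}
D(\gamma_L)\le D(\gamma_*)+o(1).
\end{equation}
By \eqref{window} and Lemma \ref{Lsample}, for $0\le q<1-\varepsilon$,
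\[
\bar\gamma(q-\varepsilon)-o_L(1)\le\gamma_L(q)\le\bar\gamma(q+\varepsilon)+o_L(1).
\]

Take any sequence of parameters that respects the order of the limits. The functions $\bar\gamma$ are monotone and bounded in $L^1$. Along a subsequence they converge almost everywhere to a nondecreasing integrable function $\gamma_\infty$, which we take right continuous. The functions $\gamma_L$ have the same limit on $[0,1)$.

By \eqref{Dle} and Lemma \ref{Lfun}(a), $D(\gamma_\infty)\le D(\gamma_*)$. By \eqref{S2} and Fatou's lemma, $\int_{-1}^1\gamma_\infty(1-q)\xi''dq\le J(\gamma_*)$. In view of \eqref{split},
\[
\cP\big(\gamma_\infty|_{[0,1)}\big)+\frac12\int_{-1}^0\gamma_\infty\,(1-q)\xi''\,dq\le P_* .
\]
The uniqueness of the minimizer gives $\gamma_\infty=\gamma_*$ on $[0,1)$. It follows also that $\gamma_\infty=0$ on $(-1,0)$.

Now Fatou's lemma, \eqref{S1} and Lemma \ref{Lfun}(c) yield
\[
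\int\gamma_*\xi'\le\liminf\int\bar\gamma\,\xi'\le\limsup\Big(\int\bar\gamma\,\xi'+\sqrt\alpha\,\E\la u\ra\Big)\le P_*\le\int\gamma_*\xi' .
\]
All these inequalities are equalities. Hence $\sqrt\alpha\,\E\la u\ra\to0$, and by Scheff\'e's lemma $\bar\gamma\to\gamma_*$ in $L^1(\xi'dq)$. The weight $\xi'$ is bounded below on $[-\frac12,1]$. On $[-1,-\frac12]$, $\bar\gamma$ tends to zero uniformly, by monotonicity. This gives convergence in $L^1(dq)$. The limit does not depend on the subsequence.
\end{proof}

\subsection{The ground states}

\begin{proof}[Proof of Theorems \ref{T1} and \ref{T2}]
For $0\le r<1$, put
\[
\pi(r)=\sqrt\alpha\,\PP(b\le r),\qquad\pi_*(r)=2^{K-1}\gamma_*(2r-1).
\]
Then $\sqrt\alpha\,\E(1-b^p)=\int_0^1pr^{p-1}\pi(r)\,dr$. By Lemmas \ref{Llong} and \ref{Lid}, for every $j\ge0$,
\[
\int_0^1r^{j(K-2)}\,r^{K-1}\pi(r)\,dr\longrightarrow\int_0^1r^{j(K-2)}\,r^{K-1}\pi_*(r)\,dr .
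\]
This statement involves only the original formula, and $L$ no longer appears in it.

Since $K\ge3$, the polynomials in $r^{K-2}$ are dense in $C[0,1]$. So the measures $r^{K-1}\pi\,dr$ converge weakly on $[0,1]$ to $r^{K-1}\pi_*\,dr$. As $\pi$ is nondecreasing, it converges to $\pi_*$ at every continuity point of $\pi_*$ in $(0,1)$. The case $j=0$ and Scheff\'e's lemma give convergence in $L^1(r^{K-1}dr)$. On $[0,\frac14]$ the function $\pi$ tends to zero uniformly, so the convergence holds in $L^1(dr)$. This is Theorem \ref{T1} for $2b-1$.

Suppose that $i$ and $j$ are outside the backbone and not linked. Then none of $\s_i$, $\s_j$, $\s_i\s_j$ is constant on the ground states, so $(\s_i,\s_j)$ takes at least three values. Two independent uniform indices form such a pair with probability at least $t(t-t_1)$. By Lemma \ref{Lgap}(b),
\[
\E\,t(t-t_1)\le C\alpha^{-1}\log^4\alpha+o_N(1).
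\]
For every $\eta\in(0,1)$ we obtain
\[
\sqrt\alpha\,\E(t-t_1)\le\sqrt\alpha\,\E\min(t,\eta)+\frac{\sqrt\alpha}\eta\,\E\,t(t-t_1)=\int_{1-\eta}^1\pi_*(r)\,dr+o(1).
\]
Since $\pi_*$ is integrable, letting $\eta\to0$ proves Theorem \ref{T2}.

Finally, $1-2t\le Q\le1-2t_1$ and $1-2t=2b-1$. Therefore
\[
\int_{-1}^1\big|\PP(2b-1\le q)-\PP(Q\le q)\big|\,dq\le2\,\E(t-t_1)=o(\alpha^{-1/2}),
\]
which gives Theorem \ref{T1} for $Q$.
\end{proof}

\section{Conclusions}

For $K\ge3$, in the limit $N\to\infty$ followed by $\alpha\to\infty$, the whole zero temperature Parisi function can be read from the exactly optimal assignments of random $K$-sat. In a typical formula, all but a fraction $o(\alpha^{-1/2})$ of the variables belong to the backbone. With probability of order $\alpha^{-1/2}$ there are two distant clusters of ground states. The law of their overlap, away from $q=1$, is $2^{K-1}\alpha^{-1/2}d\gamma_*$ to leading order.

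The proof makes no assumption on the shape of $\gamma_*$, and it does not determine this shape. It shows that continuous breaking of replica symmetry at zero temperature, proposed in \cite{LP,CLP} for $K=3$, is equivalent to a combinatorial property: the support of the rescaled limiting law of the distance between tied optima contains an interval.

We have not obtained a rate of convergence in $\alpha$, nor the law of the backbone at fixed $\alpha$. The case $K=2$ is not covered, because chains of $2$-clauses do not produce longer clauses. The identity \eqref{stab} holds at every fixed density, and it may be useful also far from the limit studied here.

\end{document}
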